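\documentclass[reqno]{amsart}
\usepackage{amsfonts, amsmath, amsthm, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\title[Sharp estimates for $\beta$-Hermite ensembles]{Sharp estimates for the distance of $\beta$-Hermite ensembles from the zeros of Hermite polynomials for $\beta\ge2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $X$ be the ordered $\beta$-Hermite ensemble of dimension $N$, and let $z$ be the vector of ordered zeros of $H_N$. We show for all $N\ge2$, $\beta\ge2$ and $t>0$ that $P(\|X-\sqrt\beta z\|_2^2>t)$ agrees with its Gaussian limit for $\beta\to\infty$ up to a factor $e^{\pm C/\beta}$, where $C$ is an absolute constant. The rate $1/\beta$ is optimal. For $t\ge\ln N$, the probability therefore has the exact order $\sqrt N e^{-t/2}(1+t-\ln N)^{-1/2}$. This improves an estimate of Voit and proves his conjecture in a stronger form. We also give an upper bound with explicit constants for all $\beta>0$, which is useful when $\beta$ is at least of order $N$.
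\end{abstract}

\maketitle

\section{Introduction}

At low temperature, a Hermite ensemble stays close to the configuration of minimal energy, which consists of the scaled zeros of a Hermite polynomial. More precisely, let $N\ge2$ and $\beta=2k>0$, and let $X_{k,N}$ be a random vector in the Weyl chamber $\{x\in\R^N: x_1\ge\ldots\ge x_N\}$ with density proportional to
\begin{equation}\label{density}
e^{-\|x\|_2^2/2}\prod_{i<j}(x_i-x_j)^{2k}.
\end{equation}
Let $z=(z_1,\ldots,z_N)$ contain, in decreasing order, the zeros of the Hermite polynomial $H_N$ for the weight $e^{-x^2}$. We study
$$\Pi_{k,N}(\epsilon):=P\Bigl(\Bigl\|\frac{X_{k,N}}{\sqrt{2k}}-z\Bigr\|_2>\epsilon\Bigr).$$

For fixed $N$ and $k\to\infty$, the vector $X_{k,N}-\sqrt{2k}\,z$ has a centered normal limit \cite{DE,V1}, whose covariance matrix has the eigenvalues $1,1/2,\ldots,1/N$; see \cite{AV}. Its squared norm thus tends in distribution to
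$$Q_N:=\sum_{l=1}^N\xi_l^2/l,$$
where the $\xi_l$ are independent and standard normal. Nonasymptotic estimates go back to Dette and Imhof \cite{DI}, who used tridiagonal models and the sup-norm; see \cite{HH} for refinements in the Laguerre and Jacobi cases. Voit \cite{V2} bounded $\Pi_{k,N}(\epsilon)$ by a Taylor expansion of \eqref{density}. His bound applies in a window of values $\epsilon$ which is empty unless $k\ge2N(1+\ln N)$, and it has an additive error of order $\epsilon^4kN^3$. He conjectured that $N^3$ can be replaced by $N$ in the resulting rates.

We prove that for $k\ge1$,
$$\Pi_{k,N}(\epsilon)=e^{O(1/k)}\,P(Q_N>2k\epsilon^2)$$
uniformly in $N$ and $\epsilon$; see Theorem \ref{main}. The error is relative, and no relation between $N$, $k$ and $\epsilon$ is needed. In particular, the GUE and the GSE are covered in all dimensions. The conjecture follows with $\sqrt N$ in place of $N$; see Corollary \ref{cor}. We do not compute the absolute constant. For $k<1$ we only obtain the explicit upper bound of Proposition \ref{explicit}.

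For fixed $\beta$ and $N\to\infty$, related results are the variance and rigidity bounds in \cite{NV,BMP} and the bound for the mean quadratic Wasserstein cost of the GUE in \cite{Da}. For the compact classical groups, Borda \cite{Bo} found the mean, the variance and the limit law of this cost. These results do not control relative errors of the tails considered here.

We derive an approximate differential equation for a Laplace transform through integration by parts. For linear statistics this method is due to Johansson \cite{Jh}; see also \cite{LLW}. To bound the error terms we use identities from the Calogero system \cite{A} and the log-concavity of \eqref{density}. The latter was exploited in \cite{CL,BKM} and, for the gaps between particles, by Johnston \cite{J}.

\section{Two-sided estimates in the Hermite case}

We first fix the notation and collect some known facts. We write $a\lesssim b$ if $a\le Cb$ with an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. For a vector $f$ put $f_{ij}:=f_i-f_j$. The letter $e$, when used as an index or argument, denotes a pair $(i,j)$ with $i<j$, and $f_e:=f_{ij}$. Arrays $p=(p(e))_e$ are extended by $p(j,i):=p(i,j)$. Let $V:=\{f\in\R^N:\sum_if_i=0\}$, and define for $f\in V$
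$$(Bf)(e):=\frac{f_e}{z_e}=:\langle b_e,f\rangle\quad(b_e\in V),\qquad\text{so that}\qquad (B^Tp)_i=\sum_{j\ne i}\frac{p(i,j)}{z_{ij}}.$$
We put $A:=B^TB$. Then $I+A$ is the restriction to $V$ of the inverse covariance matrix of the normal limit above.

\begin{lemma}\label{known}
\begin{enumerate}
\item $z_i=\sum_{j\ne i}1/z_{ij}$ for all $i$, that is, $Az=z$. Moreover, $z_1\le\sqrt{2N+1}-(2N+1)^{-1/6}$.
\item The operator $A$ on $V$ has the eigenvalues $1,\ldots,N-1$.
\item $((A^2+2A)f)_i=6\sum_{j\ne i}f_{ij}z_{ij}^{-4}$ for $f\in V$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1) see \cite[Sections 6.7 and 6.32]{S}, and for (2) see \cite{A,AV}. Part (3) also goes back to \cite{A}; we include the computation. Regard $A$ as the $N\times N$ matrix with off-diagonal entries $-z_{ij}^{-2}$ and diagonal entries $d_i:=\sum_{j\ne i}z_{ij}^{-2}$. Let $i\ne j$. From $(z_{il}z_{jl})^{-1}=z_{ij}^{-1}(z_{jl}^{-1}-z_{il}^{-1})$ and (1) we get $\sum_{l\ne i,j}(z_{il}z_{jl})^{-1}=2z_{ij}^{-2}-1$. Squaring the same partial fraction identity, we obtain
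$$\sum_{l\ne i,j}(z_{il}z_{jl})^{-2}=z_{ij}^{-2}\bigl(d_i+d_j+2-6z_{ij}^{-2}\bigr).$$
So $A^2+2A$ has the off-diagonal entries $-6z_{ij}^{-4}$. Its row sums vanish, and (3) follows.
\end{proof}

With $u_+:=\max(u,0)$ and
$$\Lambda(u):=e^{-u_+/2}(1+u_+)^{-1/2}\qquad(u\in\R),$$
our main result reads as follows.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that for all $N\ge2$, $k\ge1$ and $\epsilon>0$,
\begin{equation}\label{main1}
e^{-C/k}\le\frac{\Pi_{k,N}(\epsilon)}{P(Q_N>2k\epsilon^2)}\le e^{C/k},
\end{equation}
\begin{equation}\label{main2}
C^{-1}\Lambda(2k\epsilon^2-\ln N)\le\Pi_{k,N}(\epsilon)\le C\Lambda(2k\epsilon^2-\ln N),
\end{equation}
and
\begin{equation}\label{main3}
\Bigl|\,\E\|X_{k,N}-\sqrt{2k}\,z\|_2^2-\sum_{l=1}^N\frac1l\,\Bigr|\le\frac Ck.
\end{equation}
For $N=2$ and $\epsilon\to\infty$, the quotient in \eqref{main1} has a limit which is at least $e^{1/(13k)}$. Hence the rate $1/k$ in \eqref{main1} cannot be improved.
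\end{theorem}

The shape of $\Lambda$ comes from the center of mass, which is exactly Gaussian. The other $N-1$ coordinates produce the shift by $\ln N$.

Consider now $\epsilon=c(\ln k/k)^{1/2}$. Within his window, Voit \cite[Corollary 2.6]{V2} obtained the orders $N^3(\ln k)^2/k$ for $c=1$ and $N^3k^{-c^2}\ln k$ for $0<c<1$. His conjecture is that both hold with $N$ instead of $N^3$. From \eqref{main2} we immediately get more.

\begin{corollary}\label{cor}
Let $N\ge2$, $k>1$, $c>0$ and $\epsilon=c(\ln k/k)^{1/2}$. Then $\Pi_{k,N}(\epsilon)\lesssim\sqrt N\,k^{-c^2}$. If $N\le k^{c^2}$, then
$$\Pi_{k,N}(\epsilon)\asymp\frac{\sqrt N\,k^{-c^2}}{c\sqrt{\ln k}}.$$
\end{corollary}

When $k$ is at least of order $N$, the following bound with explicit constants is useful.

\begin{proposition}\label{explicit}
For all $N\ge2$, $k>0$ and $\epsilon>0$,
\begin{equation}\label{explicit1}
\Pi_{k,N}(\epsilon)\le\sqrt N\exp\Bigl(\frac{N-1}{8k}-k\epsilon^2\Bigr).
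\end{equation}
\end{proposition}

Let us compare these results with the earlier ones. Proposition 2.5 of \cite{V2} assumes $(1+\ln N)/(2k)\le\epsilon^2\le1/(4N)$ and gives $\Pi_{k,N}(\epsilon)\le a+e^{-a}b$, where
$$a=\frac{32}3\epsilon^4kN^3-\frac{N-1}{26k}>0,\qquad b=\frac{\sqrt{eN}}2(2k\epsilon^2+1)e^{-k\epsilon^2}.$$
Here $a+e^{-a}b\ge\min(1,b)$, and $b\ge\sqrt{eN}e^{-k\epsilon^2}$ exceeds the right hand side of \eqref{explicit1}. So Proposition \ref{explicit} contains that result, including its constants. The estimate of Dette and Imhof \cite{DI}, in the form quoted in \cite{V2}, is
$$P(\|X_{k,N}-\sqrt{2k}\,z\|_\infty>t)\le4Ne^{-t^2/18}.$$
For $k\ge1$, \eqref{main2} gives the bound $C\sqrt Ne^{-t^2/2}$, even for the larger Euclidean norm.

Both proofs start by splitting off the center of mass, as in \cite{CL}. Write
$$X_{k,N}=\xi\,(1,\ldots,1)/\sqrt N+\sqrt\beta\,x$$
with $x\in\Omega:=\{x\in V:x_1>\ldots>x_N\}$, and put
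$$y:=x-z,\qquad s(e):=x_e/z_e=1+(By)(e),\qquad R:=\beta\|y\|_2^2.$$
For $w\in\mathbb C$ with $0\le\operatorname{Re}w\le1$ let
$$U_w(x):=\frac w2\|y\|_2^2+\sum_e\bigl(s(e)-1-\ln s(e)\bigr).$$
Lemma \ref{known}(1) gives $\sum_e(s(e)-1)=\langle y,z\rangle$. By \eqref{density}, $\xi$ is therefore standard normal and independent of $x$, and $x$ has a density proportional to $e^{-\beta U_1}$. Moreover,
$$T:=\|X_{k,N}-\sqrt\beta\,z\|_2^2=\xi^2+R,\qquad\Pi_{k,N}(\epsilon)=P(T>2k\epsilon^2).$$
As $x_1-x_N\ge\|x\|_\infty$ on $\Omega$, the function $e^{-\beta U_w}$ decays exponentially, even for $\operatorname{Re}w=0$. Hence
$$L(w):=\E\,e^{(1-w)R/2}$$
is holomorphic in the strip $0<\operatorname{Re}w<1$ and $C^1$ up to its boundary.

\begin{proof}[Proof of Proposition \ref{explicit}]
Define $\theta$ by $\Gamma(a)=\sqrt{2\pi}\,a^{a-1/2}e^{-a+\theta(a)}$. Stirling's series gives $\frac1{12a}-\frac1{360a^3}<\theta(a)<\frac1{12a}$ for $a>0$. The normalization of \eqref{density} and the energy of $z$ are known in closed form. As computed in the proof of \cite[Proposition 2.5]{V2}, they show that $x$ has the density
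$$\sqrt{N!}\,\Bigl(\frac\beta{2\pi}\Bigr)^{(N-1)/2}e^{M}e^{-\beta U_1(x)},\qquad M:=\sum_{l=2}^N\bigl(\theta(k)-\theta(lk)\bigr).$$
This identity holds for all $k>0$. Since $\theta>0$, we have $M\le(N-1)/(12k)$.

Write $A^{-1/2}b_e=\sqrt{c(e)}\,n_e$ with unit vectors $n_e$. Then $\sum_ec(e)\,n_e\otimes n_e$ is the identity on $V$, so $c(e)\le1$ and $\sum_ec(e)=N-1$. For such vectors, the geometric Brascamp--Lieb inequality \cite{Ba} states that
$$\int_V\prod_e\phi_e(\langle n_e,v\rangle)^{c(e)}\,dv\le\prod_e\Bigl(\int_\R\phi_e\Bigr)^{c(e)}$$
for integrable $\phi_e\ge0$. We take
$$\phi_e(t):=\Bigl((1+\sqrt{c(e)}\,t)_+\,e^{-\sqrt{c(e)}\,t}\Bigr)^{\beta/c(e)},\qquad\int_\R\phi_e=\sqrt{2\pi/\beta}\;e^{\theta(\beta/c(e))}.$$
The substitution $y=A^{-1/2}v$ and $\det A=(N-1)!$ now yield
\begin{equation}\label{BL}
L(0)\le\sqrt N\exp\Bigl(M+\sum_ec(e)\theta(\beta/c(e))\Bigr)\le\sqrt N\exp\Bigl(\frac{N-1}{12k}+\frac{N-1}{24k}\Bigr).
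\end{equation}
As $P(\xi^2>u)\le e^{-u/2}$ for all real $u$, we have $P(T>t)\le e^{-t/2}L(0)$. This proves \eqref{explicit1}.
\end{proof}

\section{Proof of Theorem \ref{main}}

From now on $\beta\ge2$. We first derive some deterministic estimates for $A^{-1}$. We then bound the distortion of the distances $x_e$ under exponential tilts of the law of $x$. Together these give a differential equation for $L$ with an error $O(1/\beta)$, and the theorem follows by Fourier inversion.

\subsection{Estimates for the zeros}
Put
$$\hat i:=\min(i,N+1-i),\qquad g_i:=N^{-1/6}\,\hat i^{-1/3}.$$
By Lemma \ref{known}(1) and $\sum_iz_i=0$, we have for $1\le n<N$
\begin{equation}\label{gsum}
\sum_{i\le n}z_i\le\min(n,N-n)\sqrt{2N+1}\le2g_n^{-3},\qquad\text{and also}\qquad\sum_{i=1}^Ng_i^2\le6.
\end{equation}
The first part of the next lemma is classical.

\begin{lemma}\label{gaps}
We have $z_{n,n+1}\asymp g_n$. If $I$ is the set of integers between $i$ and $j\ne i$, endpoints included, then
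\begin{equation}\label{dist}
|z_{ij}|\asymp\sum_{a\in I}g_a\ge g_i|i-j|^{2/3}.
\end{equation}
\end{lemma}

\begin{proof}
Note that $g_n\asymp g_{n+1}$. By symmetry we may assume $n\le N/2$. Lemma \ref{known}(3) with $f=z$ gives $z_i=2\sum_{j\ne i}z_{ij}^{-3}$. Summing over $i\le n$ and using \eqref{gsum}, we get $z_{n,n+1}\ge g_n$. With the bound on $z_1$, this implies $\sqrt{2N+1}-z_n\gtrsim ng_n$. Hence $2N+1-t^2\gtrsim g_n^{-2}$ on $[z_{n+1},z_n]$. The function $e^{-t^2/2}H_N(t)$ solves $\phi''+(2N+1-t^2)\phi=0$, so Sturm's comparison theorem gives $z_{n,n+1}\lesssim g_n$. Finally, \eqref{dist} follows by summation, as $\hat a\le\hat i\,|I|$ for $a\in I$.
\end{proof}

We shall distribute each pair among its two endpoints. An \emph{allocation} is a family of numbers $\alpha_{i\to j}\ge0$, $i\ne j$, with
$$\alpha_{i\to j}+\alpha_{j\to i}=1,\qquad\alpha_{i\to j}=0\quad\text{if }\hat j<\hat i/2.$$
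For an array $p\ge0$ we put
$$[p]_\alpha:=\Bigl(\sum_ig_i^2\Bigl(\sum_{j\ne i}\alpha_{i\to j}\,p(i,j)\Bigr)^2\Bigr)^{1/2}.$$
This expression is monotone and subadditive in $p$.

\begin{lemma}\label{dual}
Let $\alpha$ be an allocation and $p\ge0$. Let $K$ be a complex array with $|K(e)|\le\|A^{-1}b_e\|_2^2$. Then
$$\|A^{-1}B^Tp\|_2\lesssim[p]_\alpha,\qquad\sum_e|K(e)|\,p(e)\lesssim[p]_\alpha,\qquad\|B^TK\|_2\lesssim1.$$
\end{lemma}

\begin{proof}
For $f\in V$ put $h_a:=|f_{a,a+1}|/g_a^2$ for $1\le a<N$, and $h_a:=0$ for all other integers $a$. By Lemmas \ref{gaps} and \ref{known},
\begin{equation}\label{riesz}
\|h\|_2^2\lesssim\sum_ef_e^2z_e^{-4}=\tfrac16\langle f,(A^2+2A)f\rangle\le\tfrac12\|Af\|_2^2.
\end{equation}
Let $h_i^*:=\sup_{I\ni i}(|I|^{-1}\sum_{a\in I}h_a^{5/3})^{3/5}$, where $I$ runs through the finite intervals of integers. The Hardy--Littlewood maximal operator is bounded on $\ell^{6/5}(\mathbb Z)$, so $\|h^*\|_2\lesssim\|h\|_2$.

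Let $I$ be the interval between $i$ and $j$. On $I$, the map $a\mapsto\hat a$ takes each value of some interval $\{r,\ldots,n\}$ once or twice. The average of $l^{-5/6}$ over $r\le l\le n$ is at most the average over $1\le l\le n$, and thus at most $6n^{-5/6}$. Therefore
$$\Bigl(|I|^{-1}\sum_{a\in I}g_a^{5/2}\Bigr)^{2/5}\lesssim\min_{a\in I}g_a.$$
If $\alpha_{i\to j}>0$, then $g_a\le\max(g_i,g_j)\le2g_i$ on $I$. H\"older's inequality and \eqref{dist} then give
$$|f_{ij}|\le2g_i\sum_{a\in I}g_ah_a\lesssim g_ih_i^*\,|I|\min_{a\in I}g_a\lesssim g_ih_i^*\,|z_{ij}|.$$
Consequently,
$$|\langle B^Tp,f\rangle|\le\sum_i\sum_{j\ne i}\alpha_{i\to j}\,p(i,j)\Bigl|\frac{f_{ij}}{z_{ij}}\Bigr|\lesssim[p]_\alpha\|h^*\|_2\lesssim[p]_\alpha\|Af\|_2,$$
which is the first claim.

Now let $e=(i,j)$ and $\bar g:=\max(g_i,g_j)$. By \eqref{riesz} and \eqref{dist},
$$f_e^2\le\|h\|_2^2\sum_{a\in I}g_a^4\lesssim\bar g^3z_e\|Af\|_2^2.$$
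Hence $|K(e)|\lesssim\bar g^3/z_e$. Using \eqref{dist} once more, we obtain
$$|K(e)|\lesssim\bar g^2,\qquad|K(e)|/z_e\lesssim(g_i+g_j)|i-j|^{-4/3}.$$
The first bound shows $\sum_e|K(e)|p(e)\lesssim\sum_ig_i^2\sum_j\alpha_{i\to j}p(i,j)\le\|g\|_2[p]_\alpha$. The second bound and Young's convolution inequality show $\|B^TK\|_2\lesssim\|g\|_2$. As $\|g\|_2^2\le6$, the proof is complete.
\end{proof}

\subsection{Estimates for the tilted ensembles}
For $m\in[0,1]$ let $\E_m$ be the expectation for the probability density proportional to $e^{-\beta U_m}$ on $\Omega$. All estimates below are uniform in $m$. Put
$$\psi(t):=t+\frac1t-2=\frac{(t-1)^2}t,\qquad F_i(x):=\sum_{j\ne i}\frac1{x_{ij}}.$$
Applying functions to arrays entrywise, we have
\begin{equation}\label{grad}
\nabla U_w=wy+z-F=wy+B^T(1-1/s)=(w+A)y-B^T\psi(s).
\end{equation}
Let $\Phi$ be a vector field with values in $V$ or its complexification. Assume that its components are sums of terms of the form (polynomial)$\cdot x_e^{-n}$ with $0\le n<\beta$. Then $\Phi e^{-\beta U_w}$ vanishes on $\partial\Omega$, decays exponentially, and has integrable derivatives. Hence
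\begin{equation}\label{ibp}
\int_\Omega\Phi\cdot\nabla U_w\;e^{-\beta U_w}=\frac1\beta\int_\Omega\operatorname{div}\Phi\;e^{-\beta U_w},
\end{equation}
where the dot denotes the bilinear extension of the scalar product.

We first show that the particles are not compressed. The proof uses a random version of the identity $z_i=2\sum_{j\ne i}z_{ij}^{-3}$.

\begin{lemma}\label{compress}
$\E_m\,s(e)^{-2}\lesssim1$ for all $e$.
\end{lemma}

\begin{proof}
We assume $\beta>2$; the case $\beta=2$ then follows from Fatou's lemma. Let $\lambda:=\max_e(\E_ms(e)^{-2})^{1/2}<\infty$. Each $s(e)$ is a convex combination of the $s(a,a+1)$ with deterministic weights. By convexity of $t^{-2}$, the maximum is thus attained at some pair $(n,n+1)$.

Let $\sum'$ denote summation over the pairs $(i,j)$ with $i\le n<j$, and put $S:=\sum'x_e^{-1}=\sum_{i\le n}F_i$. The field $F$ is a gradient, and $\|F\|_2^2=2\sum_ex_e^{-2}$ because the terms with three distinct indices cancel. So
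$$\nabla S\cdot F=\frac12\sum_{i\le n}\partial_i\|F\|_2^2=-2{\sum}'x_e^{-3},\qquad\operatorname{div}\nabla S=4{\sum}'x_e^{-3}.$$
We apply \eqref{ibp} to $\Phi=\nabla S$. Since $\sum'z_e^{-1}=\sum_{i\le n}z_i\le2g_n^{-3}$, we get
\begin{equation}\label{force}
2\Bigl(1-\frac2\beta\Bigr){\sum}'\E_mx_e^{-3}={\sum}'\E_m\frac{(1-m)z_e+mx_e}{x_e^2}\le2\max(\lambda,\lambda^2)\,g_n^{-3}.
\end{equation}

Now condition on $b:=(x_n+x_{n+1})/2$ and on all $x_j$ with $j\ne n,n+1$. Then $t=x_{n,n+1}$ has a density on some interval $(0,t_0)$ which is proportional to
$$t^\beta\exp\Bigl(-\frac\beta4mt^2-\frac\beta2(1-m)z_{n,n+1}t\Bigr)\prod_{j\ne n,n+1}\Bigl((b-x_j)^2-\frac{t^2}4\Bigr)^\beta.$$
So the density of $x_{n,n+1}$ is $t^\beta$ times a nonincreasing function. Thus $x_{n,n+1}$ is distributed as a product $\zeta\zeta'$ of independent positive variables, where $\zeta'$ has the density $(\beta+1)t^\beta$ on $(0,1)$. It follows that
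$$\Bigl(1-\frac2\beta\Bigr)\E_mx_{n,n+1}^{-3}=\frac{\beta+1}\beta\,\E\zeta^{-3}\ge(\E\zeta^{-2})^{3/2}=\Bigl(\frac{\beta-1}{\beta+1}\,\E_mx_{n,n+1}^{-2}\Bigr)^{3/2}.$$
By Lemma \ref{gaps}, the right hand side is $\gtrsim\lambda^3g_n^{-3}$. With \eqref{force} we get $\lambda^3\lesssim\max(\lambda,\lambda^2)$, and so $\lambda\lesssim1$.
\end{proof}

Put $\mu:=\E_mx$. By Jensen's inequality and Lemma \ref{compress},
\begin{equation}\label{mu}
z_e/\mu_e\lesssim1.
\end{equation}
We measure the fluctuations of $x_e$ by
$$\delta(e):=\mu_e\,\E_m(1/x_e)-1>0.$$

\begin{lemma}\label{logconcave}
\begin{enumerate}
\item $\delta(i,j)\le1/(\beta|i-j|)$.
\item There is an allocation $\alpha$, depending on $N,\beta,m$, with $[\delta]_\alpha\lesssim1/\beta$.
\item $(\E_m\psi(s(e))^2)^{1/2}\lesssim\E_m\psi(s(e))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $c(e)\ge0$ be weights such that $U_m+\sum_ec(e)\ln x_e$ is convex on $\Omega$. Let $r$ be the rank of the linear map $x\mapsto Y:=(x_e)_{c(e)>0}$. We claim that
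\begin{equation}\label{rank}
\sum_ec(e)\delta(e)\le r/\beta.
\end{equation}
Marginals of log-concave functions are log-concave \cite{P}. Hence $Y$ has a density
$$\varrho(Y)=e^{-\Psi(Y)}\prod_ex_e^{\beta c(e)}$$
on an $r$-dimensional convex cone, where $\Psi$ is convex. The variable $\Psi(Y)$ is integrable, as $\ln\varrho(Y)$ and the $\ln x_e$ are. For $0<t<1$ let $Y_t:=tY+(1-t)\E_mY$. A change of variables gives $\E_m(\varrho(Y_t)/\varrho(Y))\le t^{-r}$, and convexity gives $\E_m\Psi(Y_t)\le\E_m\Psi(Y)$. By Jensen's inequality,
$$\beta\sum_ec(e)\,\E_m\ln\bigl(t+(1-t)\mu_e/x_e\bigr)\le\E_m\ln\frac{\varrho(Y_t)}{\varrho(Y)}\le-r\ln t.$$
We divide by $1-t$ and let $t\uparrow1$. Monotone convergence yields \eqref{rank}.

(1) The second derivative of $U_m$ in a direction $f$ is at least $\sum_ef_e^2/x_e^2$. For $i<l<j$,
$$\frac{f_{il}^2}{x_{il}^2}+\frac{f_{lj}^2}{x_{lj}^2}\ge\frac{f_{ij}^2}{x_{il}^2+x_{lj}^2}\ge\frac{f_{ij}^2}{x_{ij}^2}.$$
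So $U_m+(j-i)\ln x_{ij}$ is convex, and \eqref{rank} applies with $r=1$.

(2) For a set $I\subset\{1,\ldots,N\}$, let $c$ be the indicator of the pairs in $I$. Then \eqref{rank} gives $\sum_{e\subset I}\delta(e)\le|I|/\beta$, an analogue of Foster's bound for effective resistances. By the max-flow min-cut theorem, the masses $\delta(e)$ can therefore be split among the endpoints of the pairs so that each index receives at most $1/\beta$. We change this splitting for the pairs with $\hat j>2\hat i$ by assigning them entirely to $i$. The resulting proportions form an allocation $\alpha$. For the changed pairs we have $|i-j|\ge\hat j-\hat i>\hat i$. Hence, by (1),
$$\sum_{j\ne i}\alpha_{i\to j}\,\delta(i,j)\le\frac{1+2\ln(N/\hat i)}\beta,$$
and
$$[\delta]_\alpha^2\le\frac2{\beta^2}\int_0^1t^{-2/3}(1-2\ln t)^2\,dt\lesssim\frac1{\beta^2}.$$

(3) By \cite{P} and $\beta\ge2$, the density of $s(e)$ has the form $t^2h(t)$ with a log-concave $h$. (An analogous property of the limiting gap density is quoted in \cite[Section 2]{J}.) Let $\nu:=\int h=\E_ms(e)^{-2}$, and let $Z$ have the density $h/\nu$. Then $\E Z^2=1/\nu$. Every real random variable $W$ with a log-concave density satisfies $(\E W^4)^{1/4}\lesssim\exp(\E\ln|W|)$; see \cite{L}. We use this for $Z-1$ and $Z$, and obtain with Jensen's inequality
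\begin{align*}
\E_m\psi(s(e))&=\nu\,\E\bigl((Z-1)^2Z\bigr)\ge\nu\exp\bigl(2\E\ln|Z-1|+\E\ln Z\bigr)\\
&\gtrsim\nu\,(\E(Z-1)^4)^{1/2}(\E Z^2)^{1/2}=\bigl(\E_m\psi(s(e))^2\bigr)^{1/2}.\qedhere
\end{align*}
\end{proof}

The next proposition is the central estimate. It controls the nonlinear term in \eqref{grad} without any loss in $N$.

\begin{proposition}\label{key}
Let $p(e):=\E_m\psi(s(e))$, and let $\alpha$ be as in Lemma \ref{logconcave}. Then
$$[p]_\alpha\lesssim1/\beta\qquad\text{and}\qquad\E_m\|A^{-1}B^T\psi(s)\|_2^2\lesssim1/\beta^2.$$
\end{proposition}

\begin{proof}
Put $v:=\mu-z$ and $q(e):=\psi(\mu_e/z_e)=v_e^2/(z_e\mu_e)$. Then $p(e)=q(e)+\delta(e)z_e/\mu_e$. By \eqref{mu} and Lemma \ref{logconcave}(2),
\begin{equation}\label{pq}
[p]_\alpha\le[q]_\alpha+C/\beta.
\end{equation}
Formula \eqref{ibp} for constant fields gives $\E_m\nabla U_m=0$. By the last expression in \eqref{grad}, this means $(m+A)v=B^Tp$. So Lemma \ref{dual} yields
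\begin{equation}\label{vp}
\|v\|_2\le\|A^{-1}B^Tp\|_2\lesssim[p]_\alpha.
\end{equation}

By the middle expression in \eqref{grad}, the same equation reads
$$mv+B^T\Bigl(\frac{v_e-\delta(e)z_e}{\mu_e}\Bigr)_e=0.$$
As in a step of Moser's iteration, we take the scalar product with $(v_i^3)_i$. Put $\omega(i,j):=v_i^2+v_iv_j+v_j^2$, so that $v_i^3-v_j^3=\omega(i,j)v_{ij}$. After dropping the term $m\sum_iv_i^4\ge0$, we get
$$\sum_e\omega(e)q(e)\le\sum_e\omega(e)\delta(e)\frac{v_e}{\mu_e}\le\sum_e\omega(e)\delta(e)\sqrt{q(e)}.$$
The last step holds because $v_e\ge0$ implies $\mu_e\ge z_e$. By the Cauchy--Schwarz inequality, $\sum\omega q\le\sum\omega\delta^2$. Now $\frac14v_{ij}^2\le\omega(i,j)\le\frac32(v_i^2+v_j^2)$, and $\sum_j\delta(i,j)^2\lesssim\beta^{-2}$ by Lemma \ref{logconcave}(1). Therefore
\begin{equation}\label{moser}
\sum_eq(e)^2z_e\mu_e=\sum_eq(e)v_e^2\lesssim\beta^{-2}\|v\|_2^2.
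\end{equation}

For an integer $D\ge1$ let $\mathcal F$ be the set of pairs $e=(i,j)$ with $|i-j|\ge D$ or $\mu_e\ge Dz_e$. By \eqref{mu} and \eqref{dist}, we have for each $i$
$$g_i^2\sum_{j\ne i}\frac{1_{\mathcal F}(i,j)}{z_{ij}\mu_{ij}}\lesssim\sum_{d\ge D}d^{-4/3}+\frac1D\sum_{d\ge1}d^{-4/3}\lesssim D^{-1/3}.$$
We apply the Cauchy--Schwarz inequality to the inner sums in $[q1_{\mathcal F}]_\alpha$ and use \eqref{moser} and \eqref{vp}. This gives
$$[q1_{\mathcal F}]_\alpha\le C_1D^{-1/6}\beta^{-1}[p]_\alpha$$
with an absolute constant $C_1$. Outside $\mathcal F$ we have $q(e)\lesssim D$ by \eqref{mu}, and each index belongs to at most $2(D-1)$ such pairs. Hence $[q1_{\mathcal F^c}]_\alpha\lesssim D(D-1)$.

We choose $D:=\lceil(2C_1/\beta)^6\rceil$. Since $\beta\ge2$, we have $D\lesssim1$ and $D-1\lesssim1/\beta$. So \eqref{pq} becomes $[p]_\alpha\le\frac12[p]_\alpha+C'/\beta$. As $[p]_\alpha$ is finite, the first claim follows.

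Finally, Lemma \ref{dual}, Minkowski's inequality and Lemma \ref{logconcave}(3) give
$$\E_m\|A^{-1}B^T\psi(s)\|_2^2\lesssim\E_m[\psi(s)]_\alpha^2\le\bigl[(\E_m\psi(s)^2)^{1/2}\bigr]_\alpha^2\lesssim[p]_\alpha^2,$$
which proves the second claim.
\end{proof}

\subsection{The Laplace transform}
Put
$$\gamma(w):=\sum_{l=1}^{N-1}\frac1{l+w},\qquad\kappa(w):=\min(1,N/|w|),\qquad\kappa(0):=1.$$

\begin{proposition}\label{ode}
If $m:=\operatorname{Re}w\in[0,1]$, then
$$|2L'(w)+\gamma(w)L(w)|\lesssim\beta^{-1}\kappa(w)^2L(m).$$
\end{proposition}

\begin{proof}
Write $J(f):=\E(fe^{(1-w)R/2})$, which is a constant multiple of $\int_\Omega fe^{-\beta U_w}$. Then $J(1)=L(w)$, $J(R)=-2L'(w)$ and $|J(f)|\le L(m)\E_m|f|$. The operator $G:=(w+A)^{-1}$ is symmetric for the bilinear product. By Lemma \ref{known}(2), it has the trace $\gamma(w)$ and satisfies $\|GA\|\le\kappa:=\kappa(w)$. By \eqref{grad},
$$y=G\nabla U_w+\eta,\qquad\eta:=GB^T\psi(s).$$
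We apply \eqref{ibp} to constant fields, to $Gy$, and to $G\eta$. With $K(e):=Gb_e\cdot Gb_e$ we obtain
\begin{gather*}
J(y)=J(\eta),\qquad J(y\cdot y)=\frac{\gamma(w)}\beta J(1)+J(y\cdot\eta),\\
J(y\cdot\eta)=\frac1\beta\sum_eK(e)J\bigl(\psi'(s(e))\bigr)+J(\eta\cdot\eta).
\end{gather*}
Now $\psi'(t)=2(t-1)-\chi(t)$ with $\chi(t):=(2+1/t)\psi(t)\ge0$, and $s-1=By$. Therefore
\begin{equation}\label{exact}
J(R)-\gamma(w)J(1)=\beta J(\eta\cdot\eta)+2B^TK\cdot J(\eta)-\sum_eK(e)J\bigl(\chi(s(e))\bigr).
\end{equation}

Proposition \ref{key} gives $\E_m\|\eta\|_2^2\lesssim\kappa^2/\beta^2$. The Cauchy--Schwarz inequality and Lemmas \ref{compress} and \ref{logconcave}(3) give $\E_m\chi(s(e))\lesssim p(e)$. Since $|K(e)|\le\kappa^2\|A^{-1}b_e\|_2^2$, Lemma \ref{dual} and Proposition \ref{key} show that $\|B^TK\|_2\lesssim\kappa^2$ and $\sum_e|K(e)|p(e)\lesssim\kappa^2/\beta$. Hence each of the three terms on the right of \eqref{exact} has modulus $\lesssim\beta^{-1}\kappa^2L(m)$.
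\end{proof}

The Gaussian counterpart of $R$ is $R_0:=Q_N-\xi_1^2$. Its transform is
$$L_0(w):=\E\,e^{(1-w)R_0/2}=\prod_{l=1}^{N-1}\Bigl(\frac{l+1}{l+w}\Bigr)^{1/2}.$$
It satisfies $2L_0'+\gamma L_0=0$ and $L_0(0)=\sqrt N$. By H\"older's inequality, $L_0(m)\le N^{(1-m)/2}$ for $m\in[0,1]$. Since $L(1)=L_0(1)=1$, integration of Proposition \ref{ode} along the real axis gives
\begin{equation}\label{real}
|\ln L(m)-\ln L_0(m)|\lesssim1/\beta\qquad(0\le m\le1).
\end{equation}

\begin{lemma}\label{strip}
For $0\le\operatorname{Re}w\le1$, the function $\Theta(w):=N^{(w-1)/2}(L(w)-L_0(w))$ satisfies
$$|\Theta(w)|\lesssim\frac{\min(1,|1-w|)}\beta,\qquad|\Theta'(w)|\lesssim\frac{\ln(2+|w|)}\beta.$$
\end{lemma}

\begin{proof}
Let $w=m+\mathrm i\sigma$, where we may assume $\sigma\ge0$. For $r\ge0$ put
$$a(r):=-\frac d{dr}\ln|L_0(m+\mathrm ir)|=\frac12\sum_{l=1}^{N-1}\frac r{(l+m)^2+r^2}\ge0.$$
We integrate $(L/L_0)'=(2L'+\gamma L)/(2L_0)$ from $m$ to $w$. Proposition \ref{ode} and \eqref{real} give
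$$|\Theta(w)|\lesssim\frac1\beta\Bigl(1+\int_0^\sigma\kappa(m+\mathrm ir)^2\exp\Bigl(-\int_r^\sigma a\Bigr)dr\Bigr).$$
For $r\ge1$, the terms with $l\le\min(r,N-1)$ show that
$$a(r)\ge\frac{\min(r,N)}{20r}\ge\frac{\kappa(m+\mathrm ir)^2}{20}.$$
As $\int_0^\sigma a(r)\exp(-\int_r^\sigma a)\,dr\le1$, the integral above is at most $21$. So $|\Theta(w)|\lesssim1/\beta$. Next,
$$2\Theta'=(\ln N-\gamma)\Theta+N^{(w-1)/2}(2L'+\gamma L)$$
and
$$|\ln N-\gamma(w)|\le1+\sum_{l\ge1}\min\Bigl(\frac1l,\frac{|w|}{l^2}\Bigr)\lesssim\ln(2+|w|).$$
This proves the bound for $\Theta'$. Together with $\Theta(1)=0$, it also gives $|\Theta(w)|\lesssim|1-w|/\beta$ for $|1-w|\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Proposition \ref{ode} for $w=1$ is \eqref{main3}.

We next prove \eqref{main2}. Let $\rho:=R-\ln N$. Proposition \ref{ode} for $w=1$ and $w=0$ gives $|\E\rho|\lesssim1$ and $|\E_0\rho|\lesssim1$. By \eqref{real}, $\E e^{\rho/2}=L(0)/\sqrt N\asymp1$, and so $\E_0e^{-\rho/2}=1/\E e^{\rho/2}\lesssim1$. These exponential moments bound $\E\rho_+$ and $\E_0(-\rho)_+$. Hence
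$$\E|\rho|\lesssim1,\qquad\E_0|\rho|\lesssim1.$$
By Markov's inequality, $P(\rho\ge-C_2)\ge1/2$ for an absolute constant $C_2$. Since $P(\xi^2>u)\asymp\Lambda(u)$ on $\R$, we conclude that
$$P(T>\ln N+u)\ge\tfrac12P(\xi^2>u+C_2)\gtrsim\Lambda(u).$$
The matching upper bound is trivial for $u\le0$. For $u\ge0$ and $r\in\R$,
\begin{equation}\label{dom}
P(\xi^2>u-r)\lesssim\frac{e^{-(u-r)/2}}{\sqrt{1+|u-r|}}\le\Lambda(u)\,e^{r/2}\sqrt{1+|r|}.
\end{equation}
Thus $P(T>\ln N+u)\lesssim\Lambda(u)\,\E e^{\rho/2}\,\E_0\sqrt{1+|\rho|}\lesssim\Lambda(u)$. This proves \eqref{main2}. The same argument with $R_0$ and $L_0$ shows that
\begin{equation}\label{gauss}
P(Q_N>\ln N+u)\asymp\Lambda(u).
\end{equation}

We turn to \eqref{main1}. For $w=m+\mathrm i\sigma$ with $0<m<1$,
$$\int_\R e^{(1-w)t/2}P(T>t)\,dt=\frac2{1-w}\,\E e^{(1-w)T/2}=\frac{2L(w)}{(1-w)\sqrt w}.$$
The same formula holds for $Q_N$ with $L_0$. Both transforms are integrable in $\sigma$. By Fourier inversion, the difference $d(u):=P(T>\ln N+u)-P(Q_N>\ln N+u)$ is given by
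\begin{equation}\label{inv}
d(u)=\frac1{2\pi}\int_\R e^{-(1-w)u/2}\,\Xi(w)\,d\sigma,\qquad\Xi(w):=\frac{\Theta(w)}{(1-w)\sqrt w}.
\end{equation}
For $m\ge1/2$, Lemma \ref{strip} gives $|\Xi(w)|\lesssim\beta^{-1}(1+|\sigma|)^{-3/2}$. Letting $m\uparrow1$, we get $|d(u)|\lesssim1/\beta$ for all $u\in\R$.

For $u\ge2$ we choose $m:=1/u$. Then $|1-w|\ge\max(1/2,|w|)$, and Lemma \ref{strip} gives $|\Xi'(w)|\lesssim\beta^{-1}|w|^{-3/2}\ln(2+|w|)$. An integration by parts in \eqref{inv} yields
$$|d(u)|\lesssim\frac{e^{-u/2}}u\int_\R|\Xi'(w)|\,d\sigma\lesssim\frac{e^{-u/2}}{\beta u\sqrt m}=\frac{e^{-u/2}}{\beta\sqrt u}.$$
So $|d(u)|\lesssim\Lambda(u)/\beta$ for all $u$. By \eqref{gauss}, the quotient in \eqref{main1} is $1+O(1/k)$. By \eqref{main2} and \eqref{gauss}, it is also bounded below by a positive absolute constant. Hence its logarithm is $O(1/k)$, which is \eqref{main1}.

Finally, $P(\xi^2>u-r)/P(\xi^2>u)\to e^{r/2}$ for $u\to\infty$. By \eqref{dom} and dominated convergence, the quotient in \eqref{main1} tends to $L(0)/L_0(0)$ for $\epsilon\to\infty$. For $N=2$ there is only one pair, it has $c(e)=1$, and the first inequality in \eqref{BL} is an equality. The limit is then $e^{M+\theta(2k)}=e^{\theta(k)}$, and $\theta(k)>\frac1{12k}-\frac1{360k^3}>\frac1{13k}$ for $k\ge1$.
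\end{proof}

\begin{thebibliography}{BKM}

\bibitem[A]{A} S. Ahmed, M. Bruschi, F. Calogero, M.A. Olshanetsky, A.M. Perelomov, Properties of the zeros of the classical polynomials and of the Bessel functions. \emph{Nuovo Cimento B} 49 (1979), 173--199.

\bibitem[AV]{AV} S. Andraus, M. Voit, Central limit theorems for multivariate Bessel processes in the freezing regime II: The covariance matrices. \emph{J. Approx. Theory} 246 (2019), 65--84.

\bibitem[Ba]{Ba} K. Ball, Volumes of sections of cubes and related problems. In: \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1376, Springer, 1989, 251--260.

\bibitem[BKM]{BKM} J. Baslingker, M. Krishnapur, M. Madiman, Log-concavity in one-dimensional Coulomb gases and related ensembles. arXiv:2412.15116.

\bibitem[Bo]{Bo} B. Borda, Eigenvalues of random matrices from compact classical groups in Wasserstein metric. arXiv:2311.08343.

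\bibitem[BMP]{BMP} P. Bourgade, K. Mody, M. Pain, Optimal local law and central limit theorem for $\beta$-ensembles. \emph{Comm. Math. Phys.} 390 (2022), 1017--1079.

\bibitem[CL]{CL} D. Chafa\"\i, J. Lehec, On Poincar\'e and logarithmic Sobolev inequalities for a class of singular Gibbs measures. arXiv:1805.00708.

\bibitem[Da]{Da} S. Dallaporta, Eigenvalue variance bounds for Wigner and covariance random matrices. \emph{Random Matrices Theory Appl.} 1 (2012), 1250007.

\bibitem[DI]{DI} H. Dette, L.A. Imhof, Uniform approximation of eigenvalues in Laguerre and Hermite $\beta$-ensembles by roots of orthogonal polynomials. \emph{Trans. Amer. Math. Soc.} 359 (2007), 4999--5018.

\bibitem[DE]{DE} I. Dumitriu, A. Edelman, Eigenvalues of Hermite and Laguerre ensembles: large beta asymptotics. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 41 (2005), 1083--1099.

\bibitem[HH]{HH} Y. Huang, A.W. Harrow, Improved concentration of Laguerre and Jacobi ensembles. arXiv:2211.11203.

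\bibitem[Jh]{Jh} K. Johansson, On fluctuations of eigenvalues of random Hermitian matrices. \emph{Duke Math. J.} 91 (1998), 151--204.

\bibitem[J]{J} S.G.G. Johnston, Log-concavity and concentration bounds for $\beta$-ensemble gaps. arXiv:2601.04869.

\bibitem[LLW]{LLW} G. Lambert, M. Ledoux, C. Webb, Quantitative normal approximation of linear statistics of $\beta$-ensembles. arXiv:1706.10251.

\bibitem[L]{L} R. Lata\l a, On the equivalence between geometric and arithmetic means for log-concave measures. In: \emph{Convex Geometric Analysis}, MSRI Publ. 34, Cambridge Univ. Press, 1999, 123--127.

\bibitem[NV]{NV} J. Najnudel, B. Vir\'ag, Uniform point variance bounds in classical beta ensembles. arXiv:1904.00858.

\bibitem[P]{P} A. Pr\'ekopa, On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34 (1973), 335--343.

\bibitem[S]{S} G. Szeg\H o, \emph{Orthogonal Polynomials}, 4th ed., Amer. Math. Soc., 1975.

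\bibitem[V1]{V1} M. Voit, Central limit theorems for multivariate Bessel processes in the freezing regime. \emph{J. Approx. Theory} 239 (2019), 210--231.

\bibitem[V2]{V2} M. Voit, An estimate for $\beta$-Hermite ensembles via the zeros of Hermite polynomials. arXiv preprint, February 2025.

\end{thebibliography}

\end{document}
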